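\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\R{\mathbf{R}}
\def\eps{\varepsilon}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Fact}{Fact}

\begin{document}

\title{A short proof of the nearly parametric rate\\ of confidence bands for a log-concave density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Walther, Ali, Shen and Boyd~(2022): Their confidence
band for a log-concave density has width $O(\sqrt{(\log\log n)/n})$ where the log density is linear.
The proof compares each boundary of the band with a straight line. It needs only the inequalities
of Bernstein and of Dvoretzky, Kiefer and Wolfowitz, and it covers closed half-lines as well as
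compact intervals. The theorem is a statement about samples for which the band exists. In a
separate argument we show that this proviso cannot be dropped.
\end{abstract}

\section{Introduction}

Shape constraints make it possible to attach finite sample confidence statements to a density,
which cannot be done for general densities, see Donoho~(1988). A standard construction collects
all densities of the given shape that pass a goodness-of-fit test and reports their envelope, see
Hengartner and Stark~(1995) and D\"umbgen~(1998). The coverage of such a band comes directly from
the test. The work lies in showing that the band is narrow.

Walther, Ali, Shen and Boyd~(2022) carried out this program for log-concave densities on the line.
Their band is defined by finite dimensional optimization problems, and their Theorem~1 shows that it
shrinks at the rate $\sqrt{(\log\log n)/n}$ inside an interval where $\log f$ is linear. Their proof,
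which is the only one we know of, first bounds a feasible log density from above on a coarse grid.
This takes a case distinction, an inequality for integrals of log-linear functions, and a comparison
of the lengths of neighboring random intervals. The lower bound is treated by analogy, and further
steps lead from the grid to an interval and from feasible points to the band.

Here we start with the lower bound, which follows by looking at a single tangent. Once it is
available, a single line bounds the upper boundary on the whole interval. No coarse grid is needed,
no integral is evaluated, and the lengths of the random intervals play no role.

The closest earlier argument is due to D\"umbgen~(2007), in the proof of his Theorem~1 on bands for
a convex median curve based on sign tests. We take two ideas from it: to control one boundary with a
supporting line, and to use the result for the other boundary. Related results in the white noise
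model are given in D\"umbgen~(2003) and Datta, Mukherjee and Sen~(2024). The contribution of this
note is to show that these ideas apply directly to the relaxed constraints of Walther et al.~(2022),
in the form of two comparison lemmata that do not involve $f$.

\section{The confidence band}

We recall the construction of Walther et al.~(2022). Throughout, $\alpha\in(0,1)$ is fixed and
$X_1,\ldots,X_n$ are i.i.d.\ with log-concave density $f$, distribution $F$ and empirical
distribution $F_n$. We ignore the null event that there are ties among the order statistics $X_{(i)}$.

\subsection{Design points and cells}

Set $s_n:=\lceil\log_2\log n\rceil$. The \emph{design points} are
$$
x_i:=X_{(1+(i-1)2^{s_n})},\qquad i=1,\ldots,m:=\lfloor (n-1)/2^{s_n}\rfloor+1 .
$$
For $B=0,\ldots,B_{max}:=\lfloor\log_2\frac n8\rfloor-s_n$ write $r_B:=2^{B+s_n}$. We call the intervals
$$
\bigl[X_{(1+(i-1)r_B)},\,X_{(1+ir_B)}\bigr],\qquad i=1,\ldots,n_B:=\lfloor (n-1)/r_B\rfloor,
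$$
the \emph{cells of level} $B$. Their endpoints are design points. Let
$$
\alpha_B:=\frac{\alpha}{2(B+2)n_Bt_n},\qquad\mbox{where } t_n:=\sum_{B=0}^{B_{max}}\frac1{B+2}.
$$
For a cell $A$ of level $B$ we denote by $c(A)$ and $d(A)$ the $\alpha_B$- and the
$(1-\alpha_B)$-quantile of $\mathrm{Beta}(r_B,n+1-r_B)$, which is the distribution of $F(A)$.

\subsection{The constraints}

Given real numbers $\ell_1,\ldots,\ell_m$ and $g_2,\ldots,g_{m-1}$, let $h$ be the linear interpolant
of the points $(x_i,\ell_i)$. Define the lines $T_i(x):=\ell_i+g_i(x-x_i)$ for $2\le i\le m-1$, and
$T_1:=T_2$, $T_m:=T_{m-1}$. On $(x_i,x_{i+1})$ set $U:=T_{i+1}$ and $V:=T_i$. The point $(\ell,g)$
is \emph{feasible} if
\begin{align}
\ell_{i\pm1}&\le T_i(x_{i\pm1}) &&\mbox{for } i=2,\ldots,m-1, \label{CONC}\\
\min\Bigl(\int_A e^U,\int_A e^V\Bigr)&\ge c(A) &&\mbox{for all cells } A, \label{DOWN}\\
\int_A e^h&\le d(A) &&\mbox{for all cells } A. \label{UP}
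\end{align}
These are exactly the constraints of Walther et al.~(2022), whose $L_i,U_i,V_i$ are the integrals
of $e^h,e^U,e^V$ over $(x_i,x_{i+1})$. By (\ref{CONC}) the slope of $h$ is at least $g_i$ just left
of $x_i$ and at most $g_i$ just right of it, so $h$ is concave.

Let $\cF_n$ be the event that a feasible point exists. Then $\Pr(\cF_n)\ge1-\alpha$: With at least
this probability $c(A)\le F(A)\le d(A)$ for all cells, and in that case the values and supergradients
of $\log f$ at the design points are feasible.

\subsection{From feasible points to the band}

The band is defined on $\cF_n$. Let $\hat\ell(x_i)$ and $\hat\mu(x_i)$ be the infimum and the supremum
of $\ell_i$ over all feasible points. Extend $\hat\ell$ by linear interpolation, with
$\hat\ell:=-\infty$ outside $[x_1,x_m]$. Let $S_{jk}$ be the line through $(x_j,\hat\ell(x_j))$ and
$(x_k,\hat\mu(x_k))$, read as $+\infty$ if one of the ordinates is infinite. With $x_0:=-\infty$ and
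$x_{m+1}:=\infty$ define
\begin{equation}\label{mu}
\hat\mu(x):=\min\Bigl(\min_{1\le j<i}S_{ji}(x),\ \min_{i+1<j\le m}S_{j,i+1}(x)\Bigr)
\qquad\mbox{for } x\in(x_i,x_{i+1}),\ i=0,\ldots,m,
\end{equation}
where $\min\emptyset:=\infty$. The confidence band for $f$ is $[e^{\hat\ell},e^{\hat\mu}]$.

We will use concavity in the following form:

\begin{Fact}\label{cross}
If $\psi$ is concave, $s\ne t$ and $\psi(s)\ge0\ge\psi(t)$, then $\psi\le0$ on the side of $t$ that
faces away from $s$.
\end{Fact}

\noindent Indeed, a positive value there would force $\psi(t)>0$. For a feasible point,
Fact~\ref{cross} with $\psi=h-S_{jk}$ gives $\hat\ell\le h\le\hat\mu$ on $[x_1,x_m]$. Hence
\begin{equation}\label{order}
\hat\ell\le\hat\mu\quad\mbox{on }\R .
\end{equation}

\section{Large sample width of the band}

Kim, Guntuboyina and Samworth~(2018) proved that the log-concave maximum likelihood estimator is
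within a logarithmic factor of the parametric rate when $\log f$ has finitely many linear pieces.
The counterpart for the band is Theorem~1 of Walther et al.~(2022):

\begin{Theorem}\label{thm}
Suppose that the density $f$ is log-concave, that $\log f$ is linear on an interval $J$, and that
$I\subset\mathrm{int}\,J$ is a closed interval, bounded or not. Then there is a constant $C=C(f,I,J)$
such that the following holds with probability tending to one: If the band exists, then
$$
\sup_{x\in I}\bigl|e^{\hat\ell(x)}-f(x)\bigr|\le C\sqrt{\frac{\log\log n}{n}}
\qquad\mbox{and}\qquad
\sup_{x\in I}\bigl|e^{\hat\mu(x)}-f(x)\bigr|\le C\sqrt{\frac{\log\log n}{n}},
$$
and so its width on $I$ is at most $2C\sqrt{(\log\log n)/n}$.
\end{Theorem}

The conclusion extends at once to finitely many such intervals, and thus to the pieces of a
$k$-affine log density.

The words `if the band exists' are implicit in Walther et al.~(2022), where the band is defined,
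and the theorem is proved, in terms of feasible points. Since $\Pr(\cF_n)\ge1-\alpha$, an equivalent
statement is that the conditional probability of the two bounds given $\cF_n$ tends to one. If an
empty band is assigned width zero, then the claim about the width needs no proviso. But one cannot
assert in addition that $\Pr(\cF_n)\to1$:

\begin{Proposition}\label{empty}
If $f$ is log-concave and $\log f$ is linear on an interval $J$ of positive length, then
$\liminf_{n}\Pr(\cF_n^c)>0$.
\end{Proposition}

\noindent Proposition~\ref{empty} is not used in the proof of Theorem~\ref{thm}.

\section{Discussion}

The proof below is short because of an asymmetry between the two boundaries. If a concave function
is too low at one point, then it stays too low on an entire side of that point, and any cell on that
side detects this. If it is too high at one point, then this may be a narrow peak. Such a peak is
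hard to exclude directly, but it is impossible once the lower bound is known.

The proof picks the level of a cell according to the size of $f$ nearby. This is why it also covers
half-lines such as an exponential tail, whereas the original argument uses one level and needs $J$
to have positive mass on both sides of $I$. Like the original, it concerns the exact solutions of the
optimization problems. We do not address the conjecture of Walther et al.~(2022) about smooth log
densities.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm}}

Write $\eta:=\sqrt{(\log\log n)/n}$ and consider the event
$$
\cA_n:=\bigl\{|F_n(K)-F(K)|\le\eta\ \mbox{ for all intervals } K\bigr\}.
$$
The Dvoretzky--Kiefer--Wolfowitz inequality $\Pr\{\sup_x|F_n(x)-F(x)|>t\}\le2e^{-2nt^2}$, see
Massart~(1990), gives $\Pr(\cA_n^c)\le2/\sqrt{\log n}$. On $\cA_n$ there are enough cells whose
bounds are tight:

\begin{Lemma}\label{cells}
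For $n\ge n_0(\alpha)$ the following holds on $\cA_n$: If $\eps\in(0,1)$, then every interval $K$
with $F(K)\ge48\eta/\eps$ contains a cell $A$ with
$$
(1-\eps)F(A)\le c(A)\qquad\mbox{and}\qquad d(A)\le(1+\eps)F(A).
$$
\end{Lemma}

The other two lemmata are deterministic. They hold whenever the band exists, and they compare it with
an arbitrary linear function $\lambda$.

\begin{Lemma}\label{lower}
Let $A,A'$ be cells with $\max A\le\min A'$. If $\int_Ae^\lambda\le c(A)$ and
$\int_{A'}e^\lambda\le c(A')$, then $\hat\ell\ge\lambda$ on $[\max A,\min A']$.
\end{Lemma}

\begin{Lemma}\label{upper}
Let $A$ be a cell with $\int_Ae^\lambda\ge d(A)$. If $\hat\ell(x_j)\ge\lambda(x_j)$ at some design
point $x_j<\min A$, then $\hat\mu\le\lambda$ on $[\max A,\infty)$. The same holds with left and right
interchanged.
\end{Lemma}

To deduce the theorem we work on $\cA_n\cap\cF_n$ with $n$ large. Let $\phi$ be the linear function
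that equals $\log f$ on $J$. Fix $\delta>0$ such that $[x-4\delta,x+4\delta]\subset J$ for all
$x\in I$, and set $C_1:=48e^{\delta|\phi'|}/\delta$.
\medskip

\noindent\emph{The lower boundary.} We claim that
\begin{equation}\label{LB}
e^{\hat\ell(x)}\ge f(x)-C_1\eta\qquad\mbox{whenever }[x-\delta,x+\delta]\subset J.
\end{equation}
This is trivial unless $\eps:=C_1\eta/f(x)<1$. In that case $[x-\delta,x]$ and $[x,x+\delta]$ both
have mass at least $\delta e^{-\delta|\phi'|}f(x)=48\eta/\eps$. Lemma~\ref{cells} provides a cell in
each, and Lemma~\ref{lower} with $\lambda:=\phi+\log(1-\eps)$ gives (\ref{LB}).
\medskip

\noindent\emph{The upper boundary.} Since $e^\phi$ is not integrable over $\R$, the interval $I$ has
a finite endpoint $a$. We take $a=\min I$, as the other case is the mirror image. Let $b>0$ be the
minimum of $f$ on $[a-3\delta,a]$, and now set
$$
\eps:=2C_1\eta/b,\qquad K_1:=[a-3\delta,a-2\delta],\qquad K_2:=[a-\delta,a].
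$$
For large $n$ we have $\eps<1$, and $F(K_i)\ge\delta b\ge48\eta/\eps$. By Lemma~\ref{cells}, $K_1$
contains a design point $x_j$ and $K_2$ contains a cell $A$ with $d(A)\le e^\eps F(A)$. By (\ref{LB}),
$$
\hat\ell(x_j)\ \ge\ \phi(x_j)+\log(1-\eps/2)\ \ge\ \phi(x_j)-\eps .
$$
The linear function $w(x):=3+2(x-a)/\delta$ is at most $-1$ on $K_1$ and at least $1$ on $K_2$.
So Lemma~\ref{upper} applies to $\lambda:=\phi+\eps w$ and yields
\begin{equation}\label{UB}
e^{\hat\mu}-f\ \le\ e^\phi(e^{\eps w}-1)\ \le\ \eps\,w\,e^{\phi+\eps w}\qquad\mbox{on } I.
\end{equation}
The function $we^{\phi+\eps w}$ is bounded on $I$, uniformly in small $\eps$. This is clear if $I$ is
bounded, and otherwise it holds because integrability of $f$ forces $\phi'<0$.
\medskip

Together, (\ref{order}), (\ref{LB}) and (\ref{UB}) give
$f-C\eta\le e^{\hat\ell}\le e^{\hat\mu}\le f+C\eta$ on $I$ for some $C=C(f,I,J)$, which is the theorem.
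We now prove the three lemmata.
\medskip

\noindent{\bf Proof of Lemma~\ref{cells}:} Write $p_B:=r_B/n$. We first check that for large $n$ and
every level $B$, the cells of level $B$ satisfy
\begin{equation}\label{quant}
p_B-\eta\le c(A)\qquad\mbox{and}\qquad d(A)\le p_B+\eta.
\end{equation}
If $Z\sim\mathrm{Beta}(r_B,n+1-r_B)$ and $N\sim\mathrm{Bin}(n,u)$, then
$\Pr\{Z\le u\}=\Pr\{N\ge r_B\}$. Bernstein's inequality states that
$\Pr\{\pm(N-nu)\ge n\eta\}\le\exp\bigl(-\frac{n\eta^2}{2(u+\eta)}\bigr)$, see Theorem~2.1 in Janson,
{\L}uczak and Ruci\'nski~(2000). Taking $u=p_B\mp\eta$ shows that $\Pr\{Z\le p_B-\eta\}$ (which is zero
if $p_B\le\eta$) and $\Pr\{Z>p_B+\eta\}$ are at most $\exp\bigl(-\frac{\log\log n}{2p_B+4\eta}\bigr)$.
For large $n$ this is at most $\alpha_B$, because $\alpha_B\ge p_B/(\log n)^2$ and
$\frac1n\le p_B\le\frac18$ give
$$
(2p_B+4\eta)\log\frac1{\alpha_B}\ \le\ (2p_B+4\eta)\Bigl(\log\frac1{p_B}+2\log\log n\Bigr)
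\ \le\ \frac12\log\log n+O(1)
$$
uniformly in $B$. This proves (\ref{quant}).

The numbers $p_B$ double from $p_0\le 2(\log n)/n\le\eta$ to $p_{B_{max}}>\frac1{16}\ge\frac{F(K)}{16}\ge3\eta/\eps$.
So some level has $3\eta/\eps\le p_B\le6\eta/\eps$. On $\cA_n$ we get $F_n(K)\ge F(K)-\eta\ge2p_B$,
so $K$ contains $2r_B$ consecutive order statistics. Two of their ranks are congruent to $1$ modulo
$r_B$, hence $K$ contains a cell $A$ of level $B$. Without its left endpoint $A$ has empirical mass
$p_B$, so $|F(A)-p_B|\le\eta$. Therefore $\eps F(A)\ge2\eta$, while (\ref{quant}) gives
$c(A)\ge F(A)-2\eta$ and $d(A)\le F(A)+2\eta$. $\Box$
\medskip

\noindent{\bf Proof of Lemma~\ref{lower}:} As $\hat\ell$ interpolates linearly, it is enough to show
$\ell_i\ge\lambda(x_i)$ for every feasible point and every $x_i\in[\max A,\min A']$. Note that
$2\le i\le m-1$. For $2\le k\le m-2$, (\ref{CONC}) says that the linear function $T_{k+1}-T_k$ is
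nonnegative at $x_k$ and nonpositive at $x_{k+1}$. Thus $T_k\le T_{k+1}$ on $(-\infty,x_k]$ and
$T_{k+1}\le T_k$ on $[x_{k+1},\infty)$. (This is the ordering of the tangents that Walther et
al.~(2022) also use.) Chaining these inequalities gives $U\le T_i$ to the left of $x_i$ and
$V\le T_i$ to the right of $x_i$.

Suppose $\ell_i<\lambda(x_i)$. Then the line $T_i$ lies strictly below the line $\lambda$ on at least
one entire side of $x_i$. So $\int_Ae^U<\int_Ae^\lambda\le c(A)$ or
$\int_{A'}e^V<\int_{A'}e^\lambda\le c(A')$, contradicting (\ref{DOWN}). $\Box$
\medskip

\noindent{\bf Proof of Lemma~\ref{upper}:} Let $x_i\ge\max A$ be a design point. Every feasible point
has $h(x_j)\ge\lambda(x_j)$, and by (\ref{UP}) it has $h(t)\le\lambda(t)$ for some $t\in A$.
Fact~\ref{cross} gives $\ell_i\le\lambda(x_i)$, and so $\hat\mu(x_i)\le\lambda(x_i)$. Now
$S_{ji}-\lambda$ is nonnegative at $x_j$ and nonpositive at $x_i$. By (\ref{mu}) and
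Fact~\ref{cross}, $\hat\mu\le S_{ji}\le\lambda$ on $(x_i,x_{i+1})$. The mirror image follows in the
same way from the second minimum in (\ref{mu}). $\Box$

\subsection{Proof of Proposition~\ref{empty}}

Fix a compact interval $I\subset\mathrm{int}\,J$ of positive length. On $\cA_n\cap\cF_n$, (\ref{LB})
and (\ref{UP}) imply $d(A)\ge(1-O(\eta))F(A)$ for all cells $A\subset I$. So it suffices to show that,
with probability bounded away from zero,
\begin{equation}\label{viol}
F(A)\ge(1+n^{-1/4})\,d(A)\qquad\mbox{for some cell } A\subset I.
\end{equation}
We use the second moment method.

Fix $u,v$ with $F(\min I)<u<v<F(\max I)$. We identify cells by the ranks of their endpoints. Let $\cK$
consist of the cells with ranks in $[un,vn]$ and with level $(\log n)^{1/4}\le B\le(\log n)^{1/2}$.
With probability tending to one they all lie in $I$. Uniformly over these levels we have
$(\log n)^4\le r_B=n^{o(1)}$ and $\alpha_B=n^{-1+o(1)}$. Since $t_n\sim\log\log n$, the sum of
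$\alpha_B$ over all cells in $\cK$ converges to $(v-u)\alpha/8$.

We may assume $F(X_{(i)})=W_i/W_{n+1}$, where the $W_i$ are the partial sums of independent standard
exponential variables, see Shorack and Wellner~(1986). Then $F(A)=G_A/W_{n+1}$, where $G_A$ is a sum
of $r_B$ of these variables. Two cells are either nested or have no summand in common. By Cram\'er's
theorem, see Section~XVI.7 in Feller~(1971), a sum $G$ of $r$ such variables satisfies
$\Pr\{G>r+t\sqrt r\}\sim1-\Phi(t)$ as $t\to\infty$ with $t=o(r^{1/6})$. Hence for fixed $y>0$
\begin{equation}\label{MD}
\Pr\bigl\{G>r+y\sqrt{2r\log n}\bigr\}=n^{-y^2+o(1)}\qquad\mbox{uniformly in } r\ge(\log n)^4 .
\end{equation}
For $A\in\cK$ of level $B$ define $z_B$ by $\Pr\{G_A>z_B\}=\alpha_B/2$, and let $E_A:=\{G_A>z_B+1\}$.
By (\ref{MD}), $z_B=r_B+(1+o(1))\sqrt{2r_B\log n}$. The gamma density $\gamma$ of $G_A$ satisfies
$\gamma(t+1)\ge\gamma(t)/e$, so $\alpha_B/(2e)\le\Pr(E_A)\le\alpha_B/2$. Therefore the mean of
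$M:=\sum_{A\in\cK}1(E_A)$ is bounded away from zero.

If $A$ and $A'$ are not nested, then $E_A$ and $E_{A'}$ are independent. Suppose $A\subsetneq A'$,
with $r$ and $r'\ge2r$ summands. Since $1-1.1/\sqrt2>0.2$, for large $n$ the event $E_{A'}$ implies
$$
G_A>r+1.1\sqrt{2r\log n}\qquad\mbox{or}\qquad G_{A'}-G_A>r'-r+0.2\sqrt{2(r'-r)\log n}.
$$
The second event is independent of $E_A$, so (\ref{MD}) gives
$\Pr(E_A\cap E_{A'})\le n^{-1.21+o(1)}+n^{-1.04+o(1)}$. There are at most $n\log n$ nested pairs.
Thus $\Ex M^2\le\Ex M+(\Ex M)^2+o(1)$, and $\Pr\{M>0\}\ge(\Ex M)^2/\Ex M^2$ is bounded away from zero.

Finally, Chernoff's bound shows that $\Pr\{|W_{n+1}-n|>n^{2/3}\}$ decays faster than any power of $n$.
So $\Pr\{F(A)>z_B/(n-n^{2/3})\}\le\alpha_B$ for large $n$, that is, $d(A)\le z_B/(n-n^{2/3})$. If $E_A$
occurs and $W_{n+1}\le n+n^{2/3}$, then
$$
\frac{F(A)}{d(A)}\ \ge\ \Bigl(1+\frac1{z_B}\Bigr)\bigl(1-2n^{-1/3}\bigr)\ \ge\ 1+n^{-1/4}
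$$
for large $n$, because $z_B=n^{o(1)}$. Hence (\ref{viol}) has probability at least
$\Pr\{M>0\}-o(1)$. $\Box$

\subsection*{References}

\begin{description}
\item Datta, A.P., Mukherjee, S. and Sen, B. (2024). Optimal confidence bands for shape-restricted
regression in multidimensions. arXiv preprint arXiv:2401.12753.
\item Donoho, D.L. (1988). One-sided inference about functionals of a density.
{\sl Ann. Statist.} {\bf 16}, 1390--1420.
\item D\"umbgen, L. (1998). New goodness-of-fit tests and their application to nonparametric
confidence sets. {\sl Ann. Statist.} {\bf 26}, 288--314.
\item D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves.
{\sl Bernoulli} {\bf 9}, 423--449.
\item D\"umbgen, L. (2007). Confidence bands for convex median curves using sign-tests. In
{\sl Asymptotics: Particles, Processes and Inverse Problems. IMS Lecture Notes Monogr. Ser.}
{\bf 55}, 85--100.
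\item Feller, W. (1971). {\sl An Introduction to Probability Theory and Its Applications, Vol.~II},
2nd ed. Wiley, New York.
\item Hengartner, N.W. and Stark, P.B. (1995). Finite-sample confidence envelopes for
shape-restricted densities. {\sl Ann. Statist.} {\bf 23}, 525--550.
\item Janson, S., {\L}uczak, T. and Ruci\'nski, A. (2000). {\sl Random Graphs}. Wiley, New York.
\item Kim, A.K.H., Guntuboyina, A. and Samworth, R.J. (2018). Adaptation in log-concave density
estimation. {\sl Ann. Statist.} {\bf 46}, 2279--2306.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
{\sl Ann. Probab.} {\bf 18}, 1269--1283.
\item Shorack, G.R. and Wellner, J.A. (1986). {\sl Empirical Processes with Applications to
Statistics}. Wiley, New York.
\item Walther, G., Ali, A., Shen, X. and Boyd, S. (2022). Confidence bands for a log-concave density.
{\sl J. Comput. Graph. Statist.} {\bf 31}, 1426--1438. arXiv:2011.03668.
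\end{description}

\end{document}
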